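# Why so long to equilibrium? Short proofs of the exponential lower bounds for uncoupled procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mansour showed that $n$ players, each informed only of his own payoffs, must exchange exponentially many bits to reach a Nash equilibrium. We give a short, self-contained proof of all parts of this result: (1) pure equilibria, even in games with the finite improvement property; (2) pure equilibria in a Bayesian setting; and (3) mixed equilibria. One family of games and one counting lemma give (1) and (2). Part (3) comes down to the uniqueness of binary expansions. Two of the statements become stronger. For the finite improvement property we get $\Omega(2^n)$ with two actions per player, instead of $\Omega(2^{n/2})$ with four. For mixed equilibria we get $\Omega(2^n)$ with payoffs in $\{0,1,2\}$, instead of payoffs of $O(n)$ bits.

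## 1. Introduction

A Nash equilibrium depends on the payoffs of all the players, while each player typically knows only his own. Dynamics that respect this constraint are called *uncoupled* (Hart and Mas-Colell, 2003). Conitzer and Sandholm (2004) observed that communication complexity limits how fast they can converge. The main result of Hart and Mansour (2010) is that the required communication is exponential in the number of players $n$. Specifically, it takes

1. $\Omega(2^n)$ bits to reach a pure Nash equilibrium, and $\Omega(2^{n/2})$ bits in four-action games with the finite improvement property (their Theorems 3 and 4);
2. $\Omega(2^n)$ bits in expectation to reach a pure Nash equilibrium, under a suitable prior (their Theorem 7); and
3. $\Omega(2^n)$ bits to reach a mixed Nash equilibrium, even if each payoff entry has at most two possible values, of $O(n)$ bits each (their Theorem 10).

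Their proof uses four constructions. The first bound is a short reduction from set disjointness. The second takes an appendix with eight auxiliary statements, in which two teams of players move in turn and signal through extra bits. The third rests on an estimate for the number of equilibria of a random game. The fourth uses sums of reciprocals of primes and the Prime Number Theorem.

We prove all four bounds with two constructions. In the first (Sections 3 and 4), improvement steps run around a Gray code, and the players decide privately where they can be blocked. The finite improvement property is then immediate, and the probabilistic estimate is a union bound. In the second (Section 5), players are paid for agreeing with at least one earlier player. In equilibrium their actions spell out the integer $j$ with probability proportional to $2^j$, so distinct sets of integers have distinct probabilities.

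Several ideas are retained from Hart and Mansour: leading improvement paths around a Hamiltonian cycle, cutting off a procedure that is run outside its domain, bounding the probability of a rectangle without equilibria, and counting the outputs of an uninformed player. As in their paper, the mixed construction uses the circular argument behind the game of Jordan (1993). Everything that we take over is proved here.

It is known that games can perform arithmetic on probabilities (Daskalakis et al., 2009), and that repeated squaring then produces equilibria with exponentially many digits (Etessami and Yannakakis, 2010). Nisan (2009) discusses the role of such precision in the Hart–Mansour bound.[^1] The usual gadgets spend an auxiliary player on each operation, which loses a constant factor in the exponent. The game of Section 5 needs no gadgets and keeps the order $2^n$.

Later work gives randomized lower bounds of the form $2^{\Omega(n)}$ for approximate equilibria (Babichenko and Rubinstein, 2022) and for exact potential games (Babichenko et al., 2019). These proofs lift query lower bounds to communication. They are much longer, and they do not give $\Omega(2^n)$. Hart and Mansour also prove a polynomial upper bound for correlated equilibria, a separate result that we do not revisit.

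[^1]: Nisan's note is cited from memory. As we recall it, it already uses arithmetic gadgets to obtain an exponential bound with small payoffs. We claim no novelty for that idea.

## 2. Preliminaries

### 2.1. Game-theoretic setting

All our games have players $1,\dots,n$ with actions $0$ and $1$. A joint action $a$ is thus a vertex of the cube $\{0,1\}^n$, and two vertices are *neighbors* if they differ in exactly one coordinate. Player $i$ has a payoff function $u_i:\{0,1\}^n\to\mathbb R$. His mixed action is the probability $p_i$ that $a_i=1$.

An *improvement step* is a change of action by one player that strictly increases his payoff. A pure Nash equilibrium is a joint action with no improvement step. A game has the *finite improvement property* if it has no infinite sequence of successive improvement steps.

Let $\Gamma_s^n$ be the class of $n$-person games with at most $s$ actions per player, and let $\mathcal{FIP}_s^n$ be the subclass with the finite improvement property. Lower bounds for $s=2$ hold for every $s\ge2$.[^2] Throughout, $\log$ is to base 2, and
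$$N=2^{n-2}.$$

[^2]: If exactly $s$ actions are wanted, add copies of action 0. This preserves the finite improvement property, and equilibria of the larger game project to equilibria of the original one.

### 2.2. Nash equilibrium procedures

In a *procedure* $\Pi$ for a family of games $\mathcal G$, the players broadcast bits one at a time. The bits sent so far determine whether the procedure stops and, if not, who sends next. The bit sent by player $i$ is a function of $u_i$ and the earlier bits. The complete string is the *transcript*, and its length on the game $G$ is $\mathrm{CC}(\Pi,G)$. At the end, each player $i$ gives an output that is a function of $u_i$ and the transcript.[^3]

In a *mixed Nash equilibrium procedure*, player $i$ outputs $p_i$, and $(p_1,\dots,p_n)$ must be a Nash equilibrium. In a *pure Nash equilibrium procedure*, the outputs must form a pure Nash equilibrium if there is one; otherwise all players must declare that there is none. The least worst-case lengths of such procedures on $\mathcal G$ are denoted by $\mathrm{CC}(\mathrm{MIXED},\mathcal G)$ and $\mathrm{CC}(\mathrm{PURE},\mathcal G)$.

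[^3]: This includes repeated play with observed actions, one period being $n$ bits. Dividing our bounds by $n$ gives bounds on the number of periods.

### 2.3. Communication complexity background

We need only two standard facts (see Kushilevitz and Nisan, 1997, Chapter 1).

**Claim 1.** *Let $\Pi$ be a procedure for $\mathcal G$.*

*(a) At most $2^L$ transcripts have length at most $L$.*

*(b) Suppose that $G^1,\dots,G^n\in\mathcal G$ have the same transcript, and that in $G\in\mathcal G$ each player $i$ has the same payoff function as in $G^i$. Then each player $i$ gives the same output in $G$ as in $G^i$.*

**Proof.** (a) No transcript is a prefix of another, so padding them to length $L$ gives distinct strings. (b) By induction on the bits, each sender $i$ sees in $G$ what he sees in $G^i$, and sends the same bit. So $G$ has the common transcript, and the outputs agree. $\square$

## 3. Pure equilibria

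We treat general games and games with the finite improvement property together.

**Theorem 2.** *For all $n\ge3$ and $s\ge2$,*
$$\mathrm{CC}(\mathrm{PURE},\Gamma_s^n)\ \ge\ \mathrm{CC}(\mathrm{PURE},\mathcal{FIP}_s^n)\ \ge\ 2^{n-2}\log\tfrac32-2n\ =\ \Omega(2^n).$$

### 3.1. Gate games

List the vertices of the cube as $v_0,\dots,v_{4N-1}$, with indices modulo $4N$, so that for all $j$ and $k$,

- $v_j$ is a neighbor of $v_{j+1}$, and
- $v_{4k}$ is a neighbor of $v_{4k+3}$.

The reflected Gray code is such a list. For $n=2$ it is $00,01,11,10$. To add a coordinate, write the list with 0 appended, followed by the reversed list with 1 appended. This preserves both properties.

Call the $N$ vertices $v_{4k}$ *gates*. The *exits* of the gate $v_{4k}$ are the $n-1$ arrows from it to its neighbors other than $v_{4k-1}$. Given a set $S$ of exits, draw the arrows in $S$, and also draw the arrow $v_j\to v_{j+1}$ from every vertex $v_j$ that is not a gate.

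No edge of the cube gets arrows in both directions. Indeed, the parity of the number of ones alternates along the list, so no two gates are neighbors. An arrow opposite to an exit of $v_{4k}$ would therefore have to come from $v_{4k-1}$, which was excluded. All arrows other than exits point forward along the list.

Say that player $i$ *controls* the arrows that change coordinate $i$. The *gate game* $G_S$ is defined by
$$u_i(a)=\begin{cases}0,&\text{if a drawn arrow controlled by } i \text{ leaves } a,\\ 1,&\text{otherwise.}\end{cases}$$
Its improvement steps are exactly the drawn arrows. Hence *the pure Nash equilibria of $G_S$ are the gates that have no exit in $S$.* Moreover, $u_i$ depends only on those exits in $S$ that $i$ controls.

The next lemma shows that a procedure can seldom rule out equilibria quickly. Its proof adapts the rectangle argument of Hart and Mansour (2010, Lemma 9).

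**Lemma 3.** *Let $T$ be a set of exits, and let $\Pi$ be a pure Nash equilibrium procedure for $\{G_S:S\subseteq T\}$. If $S$ is a uniformly random subset of $T$, then for every integer $L\ge0$,*
$$\mathbf P\big[G_S\text{ has no pure Nash equilibrium and }\mathrm{CC}(\Pi,G_S)\le L\big]\le2^{L-N}.$$

**Proof.** Group the sets $S\subseteq T$ for which $G_S$ has no pure equilibrium according to their transcripts, and let $\mathcal R$ be one group. We claim that every gate $g$ has an exit that belongs to all the sets in $\mathcal R$.

Suppose not. Each player $i$ controls at most one exit of $g$, so some $S^i\in\mathcal R$ contains no exit of $g$ controlled by $i$. Form $S$ by taking from each $S^i$ the exits that $i$ controls. Then $g$ is an equilibrium of $G_S$. But by Claim 1(b) all players declare that $G_S$ has none, a contradiction.

Thus the sets in $\mathcal R$ have $N$ exits in common, and $\mathbf P[S\in\mathcal R]\le2^{-N}$. Now sum over the at most $2^L$ transcripts of length at most $L$. $\square$

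### 3.2. The finite improvement property

Call the two exits $v_{4k}\to v_{4k+1}$ and $v_{4k}\to v_{4k+3}$ of each gate *short*.

**Claim 4.** *If $S$ consists of short exits and $G_S$ has a pure Nash equilibrium, then $G_S$ has the finite improvement property.*

**Proof.** Rotate the list so that an equilibrium gate comes last. No arrow leaves this gate and no arrow jumps over a gate, so every arrow leads to a later vertex. $\square$

**Proof of Theorem 2.** Since $\mathcal{FIP}_2^n\subseteq\mathcal{FIP}_s^n\subseteq\Gamma_s^n$, it suffices to consider a pure Nash equilibrium procedure $\Pi$ for $\mathcal{FIP}_2^n$. Suppose that it uses at most $K$ bits, and let $T$ be the set of short exits.

Given any $G_S$ with $S\subseteq T$, run $\Pi$ for at most $K$ bits, letting a player send 0 wherever $\Pi$ does not prescribe his message. Each player then broadcasts his output action, or 0 if he has none. With one more bit, he says whether he is best-replying at the resulting joint action. If all are, they output this joint action. Otherwise they declare that there is no pure equilibrium.

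This procedure never outputs a non-equilibrium, and by Claim 4 it finds an equilibrium whenever there is one. It is therefore correct for all $S\subseteq T$, and it uses at most $K+2n$ bits.

Each gate has two short exits, so for a uniformly random $S\subseteq T$ there is no pure equilibrium with probability $(3/4)^N$. Lemma 3 gives $(3/4)^N\le2^{K+2n-N}$, that is, $K\ge N\log\frac32-2n$. $\square$

## 4. Pure equilibria in a Bayesian setting

Suppose now that the game is drawn from a commonly known prior. Using all the exits in place of the short ones gives a hard prior. It differs from that of Hart and Mansour, but it too makes the players' payoff functions independent. The procedure needs to be correct only on its support.

**Theorem 5.** *For every $n\ge3$ there is a probability distribution on $\Gamma_2^n$, with $u_1,\dots,u_n$ independent, under which every pure Nash equilibrium procedure $\Pi$ satisfies*
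$$\mathbf E[\mathrm{CC}(\Pi,G)]\ \ge\ \frac{2^{n-2}-1}{4}\ =\ \Omega(2^n).$$

**Proof.** Let $G=G_S$, where $S$ is a uniformly random subset of the set of all exits. Different players control different exits, so their payoff functions are independent.

Each gate is an equilibrium with probability $2^{-(n-1)}$. Hence $G$ has no pure equilibrium with probability at least $1-N2^{-(n-1)}=1/2$. Lemma 3 with $L=N-2$ now gives
$$\mathbf P[\mathrm{CC}(\Pi,G)\ge N-1]\ \ge\ \tfrac12-\tfrac14=\tfrac14.\qquad\square$$

## 5. Mixed equilibria

A lower bound for mixed equilibria is of interest only if the individual payoffs are easy to describe. Hart and Mansour therefore impose two conditions on the family of games. Its *encoding* must be 1 bit: each entry $u_i(a)$ takes at most two values over the family. Its *magnitude* must be $O(n)$ bits: each payoff is a ratio of two $O(n)$-bit integers. We meet the first condition with bounded magnitude.

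**Theorem 6.** *For every $n\ge2$ there is a family $\mathcal U^n\subset\Gamma_2^n$, with an encoding of 1 bit and all payoffs in $\{0,1,2\}$, such that*
$$\mathrm{CC}(\mathrm{MIXED},\mathcal U^n)\ge2^{n-2}.$$

Read the actions of the first $n-2$ players as the binary digits of an integer,
$$x=\sum_{i=1}^{n-2}a_i2^{i-1}\in\{0,\dots,N-1\}.$$
For each function $f:\{0,\dots,N-1\}\to\{0,1\}$, define the game $H_f$ by
$$
\begin{aligned}
u_1(a)&=\mathbf 1[a_1=a_n],\\
u_i(a)&=(2-a_i)\,\mathbf 1\big[a_i\in\{a_1,\dots,a_{i-1}\}\big]\qquad(1<i<n),\\
u_n(a)&=(1+a_nf(x))\,\mathbf 1[a_n\ne a_{n-1}].
\end{aligned}
$$
Thus a player $1<i<n$ is paid for agreeing with at least one earlier player, and agreeing on 0 pays double. Let $\mathcal U^n$ consist of these $2^N$ games. Only $u_n$ depends on $f$, and each of its entries depends on at most one bit of $f$. So the encoding is 1 bit.

**Lemma 7.** *In every Nash equilibrium of $H_f$, each player is indifferent between his two actions.*

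**Proof.** Arrange the players in a circle. Suppose that player $i$ strictly prefers the action $b$, and so plays it with probability 1. We claim that the next player strictly prefers $b$ too, unless he is player $n$, who strictly prefers $1-b$.

For $i\in\{1,n-1,n\}$, the stated action pays the next player at least 1 and the other action pays 0. For $2\le i\le n-2$, the action $b$ pays player $i+1$ at least as much as it pays player $i$, while $1-b$ pays them the same, because $a_i=b$. This proves the claim.

Going once around the circle, we find that player $i$ strictly prefers $1-b$, a contradiction. $\square$

**Lemma 8.** *In every Nash equilibrium of $H_f$,*
$$p_{n-1}=\frac{1+\mu(f)}{2+\mu(f)},\qquad\text{where}\quad\mu(f)=\frac{1}{2^N-1}\sum_{j=0}^{N-1}f(j)\,2^j.$$

**Proof.** For $1\le k\le n-2$, the indifference of player $k+1$ says that
$$\mathbf P\big[1\in\{a_1,\dots,a_k\}\big]=2\,\mathbf P\big[0\in\{a_1,\dots,a_k\}\big].$$
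This also holds, trivially, for $k=0$. Subtracting the equation for $k-1$ from the one for $k$ gives
$$\mathbf P\big[(a_1,\dots,a_k)=(0,\dots,0,1)\big]=2\,\mathbf P\big[(a_1,\dots,a_k)=(1,\dots,1,0)\big].$$
Adding 1 to an integer $j<N-1$ changes its lowest binary digits from $(1,\dots,1,0)$ to $(0,\dots,0,1)$ and leaves the others unchanged. Since the players randomize independently, it follows that $\mathbf P[x=j+1]=2\,\mathbf P[x=j]$. Hence $\mathbf P[x=j]=2^j/(2^N-1)$, and $\mathbf E[f(x)]=\mu(f)$.[^4]

The indifference of player $n$ now reads $p_{n-1}=(1+\mu(f))(1-p_{n-1})$, which gives the formula. $\square$

[^4]: For example, when $n=4$ we have $p_1=2/3$ and $p_2=4/5$, and $x$ takes the values $0,1,2,3$ with probabilities $1/15,\,2/15,\,4/15,\,8/15$.

**Proof of Theorem 6.** Binary expansions are unique, so the $2^N$ functions $f$ give distinct values of $\mu(f)$. By Lemma 8 they require distinct outputs from player $n-1$. His payoff function does not depend on $f$, so his output is determined by the transcript. There are therefore $2^N$ distinct transcripts, and by Claim 1(a) one of them has length at least $N$. $\square$

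## 6. Upper bounds

The bound of Theorem 6 is exact for the family $\mathcal U^n$, since player $n$ can broadcast $f$ in $2^{n-2}$ bits. For binary actions, Theorems 2 and 5 are optimal up to a factor of $O(n)$: the enumeration procedure of Hart and Mansour (2010, Section 6) tests every joint action using $n2^n$ bits in all. In particular, knowing that a binary-action game has the finite improvement property saves at most a factor of $O(n)$ over exhaustive search, in the worst case.
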